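# Limit laws of the $L^p$-quantile-based tail index estimator for linear time series with short or long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail index $\gamma$ of a heavy-tailed distribution can be estimated from the number of observations above an empirical $L^p$-quantile of level $1-k/n$. For independent data and $1<p<1+1/(2\gamma)$, Stupfler and Usseglio-Carleve proved asymptotic normality at the rate $\sqrt k$, under conditions on both tails and three bias conditions. For the same powers, we obtain this rate and a normal limit for causal linear time series with coefficients $O(j^{-\beta})$, $\beta>2\gamma$, under second-order, moment and bias conditions. No mixing is assumed, and long memory is allowed when $\gamma<1/2$. For centred innovations with finite variance, the earlier restriction $\sqrt k=O(q)$, with $q$ the quantile of level $1-k/n$, is relaxed to $\sqrt k=O(q^2)$. If the coefficients are asymptotic to $aj^{-\beta}$, with $a>0$ and $\max(\gamma,1/2)<\beta<2\gamma$, and the innovations are close to Pareto, the limit is stable and the rate is slower. For fractionally integrated Student noise with at least four degrees of freedom and sufficiently strong memory, the estimator converges faster than the Hill estimator based on any deterministic intermediate sequence.

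**Keywords.** Expectiles, extremes, heavy tails, linear processes, long memory, $L^p$-quantiles.

## 1 Introduction

Estimates of extreme quantiles and expectiles of a heavy-tailed distribution are obtained by extrapolation, and their accuracy is governed by that of the estimated tail index $\gamma$. The records to which they are applied, in hydrology, telecommunications or finance, are often serially dependent, sometimes with correlations that are not summable. It is therefore useful to know which tail index estimators keep their rate of convergence under such dependence.

The $L^p$-quantiles include quantiles ($p=1$) and expectiles ($p=2$). Their extreme value theory is due to Daouia et al. (2019). Stupfler and Usseglio-Carleve (2023), referred to below as SU, derived from it a shift- and scale-invariant estimator $\widehat\gamma$ of the tail index. Their Theorem 1 gives its asymptotic normality for independent data. Besides the usual second-order bias condition, that theorem has two conditions specific to $L^p$-quantiles. When the mean is finite they force $\sqrt k=O(q)$, where $1-k/n$ is the anchor level and $q$ is the corresponding quantile.

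The theory of extreme $L^p$-quantiles and expectiles for dependent data rests on mixing assumptions (Daouia et al., 2019, 2023; Davison et al., 2023). So does the standard theory of the Hill estimator (Resnick and Stărică, 1997; Drees, 2000). A fractionally integrated series with finite variance and long memory is not even strongly mixing (Ibragimov and Linnik, 1971, Theorem 18.1.1). Long memory has been treated by Kulik and Soulier (2011) for stochastic volatility models, and by Beran et al. (2012) for linear series with stable innovations. The closest work we know of is Scheffel et al. (2025), who reduce peaks-over-threshold sums of a long memory linear series to the partial sums of the series. That leading term cancels in $\widehat\gamma$, so its limit law depends on the next one.

We identify the next term for linear series with coefficients $a_j=O(j^{-\beta})$. Under the conditions of Section 2 and for $1<p<1+1/(2\gamma)$, this has three consequences.

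- If $\beta>2\gamma$, then $\sqrt k(\widehat\gamma-\gamma)$ is asymptotically normal (Theorem 1). This contains Theorem 1 of SU whenever the mean is finite, and it weakens their bias and left tail conditions even for independent data.
- The exponent $2\gamma$ is critical. If $a_j\sim aj^{-\beta}$ with $a>0$ and $\max(\gamma,1/2)<\beta<2\gamma$, and the innovations are close to Pareto, the limit is stable with index $\beta/\gamma$ (Theorem 2).
- The Hill estimator retains the long memory term. In a fractionally integrated Student model with strong memory, its error is of larger order than that of $\widehat\gamma$ for every deterministic intermediate sequence (Theorem 4).

Several ingredients have precedents. For fixed thresholds, the leading term of a long memory empirical process is a random shift (Ho and Hsing, 1996), which disappears when the mean is estimated (Beran and Ghosh, 1991). The stable index $\beta/\gamma$ was found in that setting by Surgailis (2002, 2004). Attributing each exceedance to one large innovation goes back to Davis and Resnick (1985), and conditioning on all the other summands is the device of Asmussen and Kroese (2006).

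Section 2 gives the model and assumptions. Section 3 states the expansion, the limit laws, and their consequences for bias reduction and extrapolation. Section 4 contains the comparison with the Hill estimator. Proofs are in the Appendices.

## 2 Setting, notation and model

We observe $Y_1,\dots,Y_n$ from the series
$$Y_t=\mu+\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad a_0=1,$$
where the $\varepsilon_t$ are independent copies of a random variable $\varepsilon$. Indices $j$ with $a_j=0$ are omitted from all sums. We write $\overline Y_n$ for the sample mean, and $q_\alpha(1)$, $q_\alpha(2)$ for the quantile and expectile of $Y_t$. Fix $p>1$, let $\alpha_n\to1$ with $n(1-\alpha_n)\to\infty$, and put
$$r=p-1,\qquad \nu=1/\gamma,\qquad \tau=1-\alpha_n,\qquad k=n\tau.$$

The empirical $L^p$-quantile $\widehat q$ is the unique root $y$ of
$$\alpha_n\sum_{t=1}^n(Y_t-y)_+^r=(1-\alpha_n)\sum_{t=1}^n(y-Y_t)_+^r. \tag{2.1}$$
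Let $N=\#\{t\le n:Y_t>\widehat q\}$ and
$$m(\gamma)=\int_0^1(t^{-\gamma}-1)^r\,dt=\int_1^\infty x^{-\nu}r(x-1)^{r-1}dx=\frac{\Gamma(p)\Gamma(\nu-r)}{\Gamma(\nu)}.$$
This is the function $1/g_p$ of SU. It increases from $0$ to $\infty$ on $(0,1/r)$, and their estimator is defined by
$$m(\widehat\gamma)=k/N.$$
We abbreviate $m=m(\gamma)$ and $D=m'(\gamma)/m(\gamma)>0$.

Our assumptions involve a number $s\in(0,2]$ and a positive sequence $\delta=\delta_n\to0$. The main case is $\delta=k^{-1/2}$.

**$\mathcal H_1$** We have $\mathbb E|\varepsilon|^{r\vee s}<\infty$ and $\sum_j|a_j|^s<\infty$. If $s\ge1$, then $\mathbb E\varepsilon=0$.

**$\mathcal H_2$** The function $\mathbb P(\varepsilon>\cdot)$ is regularly varying with index $-\nu$. For some $q=q_n\to\infty$, $c_+>0$ and $c_-\ge0$,
$$\mathbb P(\pm\varepsilon>qx)=\tau x^{-\nu}\{c_\pm+\delta\chi_{n,\pm}(x)\},\qquad x>0.$$
Here $\chi_{n,\pm}$ converges locally uniformly on $(0,\infty)$ to a continuous function $\chi_\pm$, and
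$$\limsup_{n\to\infty}\ \sup_{x\ge1}x^{-\iota}|\chi_{n,\pm}(x)|<\infty\quad\text{for every }\iota>0. \tag{2.2}$$
The conditions with the minus sign are required only if some $a_j$ is negative. Otherwise we set $c_-=0$.

**$\mathcal H_3$** We have $q^{-s}/\delta\to\lambda\in[0,\infty)$.

We call these three conditions $\mathcal H(\delta)$, and write $\mathcal H^0(\delta)$ if (2.2) also holds for $\iota=0$. Let $c_j,\chi_{n,j},\chi_j$ denote $c_\pm,\chi_{n,\pm},\chi_\pm$ according to the sign of $a_j$. Multiplying $q$ by a constant, we normalize so that
$$\sum_jc_j|a_j|^\nu=1.$$
In all the results below this makes $q\sim q_{\alpha_n}(1)$; see (3.2).

Condition $\mathcal H_2$ is a sequential form of the usual second-order condition $\mathcal C_2(\gamma,\rho,A)$ on a survival function $\overline F$:
$$\lim_{t\to\infty}\frac{\overline F(tx)/\overline F(t)-x^{-\nu}}{A(1/\overline F(t))}=x^{-\nu}\frac{x^{\rho\nu}-1}{\gamma\rho},\qquad x>0,$$
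read by continuity when $\rho=0$. Suppose that $\varepsilon$ has a continuous survival function satisfying this condition, that $A(n/k)/\delta\to\lambda_1\in\mathbb R$, and that all $a_j\ge0$ or $\varepsilon$ is symmetric. Then $\mathcal H_2$ holds with $\mathbb P(\varepsilon>q)=c_+\tau$ and
$$\chi_+(x)=\lambda_1c_+^{1-\rho}\,\frac{x^{\rho\nu}-1}{\gamma\rho}.$$
This follows from the uniform inequalities of de Haan and Ferreira (2006, Theorem B.2.18), which also allow $\iota=0$ when $\rho<0$.

## 3 Main results

### 3.1 An expansion of tail sums

Put $\lambda_*=\lambda\,\mathbb E\varepsilon^2$ if $s=2$, and $\lambda_*=0$ otherwise. The second-order behaviour of the tail of $Y_t$ is described by
$$\chi(x)=\sum_j|a_j|^\nu\Big\{\chi_j(x/|a_j|)+c_j\lambda_*\frac{\nu(\nu+1)}{2x^2}\sum_{i\ne j}a_i^2\Big\}.$$
Let $\mathcal F_r$ be the set of nondecreasing left-continuous functions on $\mathbb R$ that vanish on $(-\infty,c]$ for some $c>0$ and are $O(x^r)$ at infinity. For a linear combination $f$ of such functions, define
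$$\phi_f(z)=\int(x-z)^{-\nu}df(x),\qquad G_f(x)=\sum_jf(a_jx),$$
$$S_n(f)=\sum_{t=1}^n\{G_f(\varepsilon_t/q)-\mathbb EG_f(\varepsilon/q)\},\qquad R_n(f)=\frac{S_n(f)}k+\delta\int x^{-\nu}\chi(x)\,df(x).$$
The terms of $S_n(f)$ are independent. Each one collects the cluster of exceedances produced by a single innovation. Finally, let $\overline Z_n=(\overline Y_n-\mu)/q$ if $s\ge1$, and $\overline Z_n=0$ if $s<1$.

**Proposition 1.** *Let $0<r<\nu/2$ and $a_j=O(j^{-\beta})$. Assume one of the following:*

*(a) $\beta>2\gamma$, $\delta\ge k^{-1/2}$ and $\mathcal H(\delta)$ holds;*

*(b) $\gamma<\beta<2\gamma$, $\delta\ge k^{\gamma/\beta-1}$ and $\mathcal H^0(\delta)$ holds.*

*Then, for $f\in\mathcal F_r$ and $h_n=o(\sqrt\delta)$, uniformly in $|z|\le h_n$,*
$$\frac1k\sum_{t=1}^nf\Big(\frac{Y_t-\mu}q+z\Big)=\phi_f(0)+\phi_f'(0)(z+\overline Z_n)+R_n(f)+o_{\mathbb P}(\delta). \tag{3.1}$$
*Moreover, for each $x>0$,*
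$$\tau^{-1}\mathbb P(Y_t-\mu>qx)=x^{-\nu}\{1+\delta\chi(x)\}+o(\delta). \tag{3.2}$$

Under long memory, $\overline Z_n$ can be much larger than $\delta$. It enters (3.1) exactly as the shift $z$ does, which is why it will not affect $\widehat\gamma$.

### 3.2 Limit laws of the tail index estimator

Let $H(x)=\{(x-1)^r-m\}\mathbb 1_{\{x>1\}}$. Let $\Lambda$ be the measure with density $\nu c_\pm|x|^{-\nu-1}$ on $\{\pm x>0\}$. Define
$$B_1=\frac1m\int_1^\infty\{\chi(m^\gamma x)-\chi(m^\gamma)\}x^{-\nu}r(x-1)^{r-1}dx,\qquad B_2=\lambda_*\frac{r(r-1)}{2m^{2\gamma}}\sum_ja_j^2,$$
$$\mathfrak B_p=\frac{B_1-B_2}D,\qquad \mathfrak V_p=\frac1{mD^2}\int\Big\{\sum_jH(a_jx)\Big\}^2\Lambda(dx).$$

**Theorem 1.** *Let $1<p<1+1/(2\gamma)$. Assume $\mathcal H(k^{-1/2})$, and that $a_j=O(j^{-\beta})$ for some $\beta>2\gamma$. Then $0<\mathfrak V_p<\infty$ and*
$$\sqrt k(\widehat\gamma-\gamma)\xrightarrow{d}\mathcal N(\mathfrak B_p,\mathfrak V_p).$$

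A causal fractionally integrated ARMA series with memory parameter $d$ has $a_j=O(j^{d-1})$. With finite variance, the conditions on the coefficients therefore hold for $0\le d<\min(1/2,1-2\gamma)$. For $\gamma\le1/4$ this includes the whole stationary long memory range.

To recover Theorem 1 of SU, take independent data satisfying its assumptions, with $\mathbb E|Y|<\infty$. With $q=q_{\alpha_n}(1)$, their three bias conditions read
$$\sqrt kA(n/k)\to\lambda_1,\qquad \sqrt k\,\mathbb EY_+/q\to\lambda_2,\qquad \sqrt k\,\mathbb EY_-/q\to\lambda_3.$$
Then $\mathcal H(k^{-1/2})$ holds with $s=1$, $\varepsilon=Y-\mathbb EY$ and
$$\chi(x)=\lambda_1\frac{x^{\rho\nu}-1}{\gamma\rho}-\frac{\nu(\lambda_2-\lambda_3)}x.$$
This gives $\mathfrak B_p=\{\lambda_1m^\rho\kappa(\gamma,\rho)+(\lambda_2-\lambda_3)rm^{-\gamma}\}/D$, where
$$\kappa(\gamma,\rho)=\frac1{m(\gamma)}\int_1^\infty\frac{x^{\rho/\gamma}-1}{\gamma\rho}\,x^{-1/\gamma}r(x-1)^{r-1}dx$$
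is $[g_p(\gamma)]^{1+\rho}K(p,\gamma,\rho)$ in their notation. Thus $\mathfrak B_p$ and $\mathfrak V_p$ reduce to their $b_p$ and $v_p$.

Even for independent data, Theorem 1 says more. If $\mathcal H_1$ and $\mathcal H_2$ hold for the centred variable with $s>1$, then $\sqrt k$ may be of order $q^s$ rather than $q$. The left tail need not be regularly varying, and needs a moment of order $r\vee s$ in place of $2r$. When the mean is infinite, our theorem applies with $s<1$, but it does not reach the upper edge of the range of $k$ allowed by SU.

The next result shows that the condition $\beta>2\gamma$ is not an artefact of the proof. For $1<\omega<2$, let $\mathcal S_\omega$ be the centred stable variable with
$$\log\mathbb Ee^{iu\mathcal S_\omega}=\int_0^\infty(e^{iuy}-1-iuy)\,\omega y^{-\omega-1}dy.$$

**Theorem 2.** *Let $1<p<1+1/(2\gamma)$. Assume that $a_j\sim aj^{-\beta}$, with $a>0$ and $\max(\gamma,1/2)<\beta<2\gamma$, and that $\mathcal H^0(k^{\gamma/\beta-1})$ holds. Then*
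$$k^{1-\gamma/\beta}(\widehat\gamma-\gamma)\xrightarrow{d}\mathfrak B_p+\{a(c_+/m)^\gamma\}^{1/\beta}\,\frac{m(\beta)-m(\gamma)}D\,\mathcal S_{\beta/\gamma}.$$

The limit is nondegenerate because $\gamma<\beta<1/r$. The boundary case $\beta=2\gamma$ is not treated here.

### 3.3 Bias reduction and extrapolation

The bias correction of SU is not shift invariant, so we apply it to the centred data $Y_t-\overline Y_n$. Given preliminary estimators $\bar\gamma,\bar b,\bar\rho$, define $\widetilde\gamma$ by
$$m(\widetilde\gamma)=\frac kN\cdot\frac{\widehat M}{1+\bar b\bar\gamma(n/N)^{\bar\rho}\kappa(\bar\gamma,\bar\rho)},\qquad \widehat M=\frac1n\sum_{t=1}^n\left|\frac{Y_t-\widehat q}{\widehat q-\overline Y_n}\right|^r.$$

**Corollary 1.** *Assume the conditions of Theorem 1 with $s\ge1$. Suppose that the survival function of $Y_t-\mu$ satisfies $\mathcal C_2(\gamma,\rho,A)$, with $A(t)=b\gamma t^\rho$, $\rho<0$ and $\sqrt kA(n/k)\to\lambda_1\in\mathbb R$. If $\bar\gamma$ and $\bar b$ are consistent and $(\bar\rho-\rho)\log n=o_{\mathbb P}(1)$, then*
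$$\sqrt k(\widetilde\gamma-\gamma)\xrightarrow{d}\mathcal N(0,\mathfrak V_p).$$

As in SU, the properties of the preliminary estimators are hypotheses. We do not verify them for any particular estimator under long memory.

For an extreme level $\alpha_n'$ and a tail index estimator $\check\gamma$, consider the shift-equivariant quantile and expectile estimators
$$\widehat q^{\,\star}(i)=\overline Y_n+(\widehat q-\overline Y_n)\left\{\frac N{n(1-\alpha_n')g_i(\check\gamma)}\right\}^{\check\gamma},\qquad i=1,2,$$
where $g_1=1$ and $g_2(\gamma)=1/\gamma-1$. Let $L_n=\log\{(1-\alpha_n)/(1-\alpha_n')\}$.

**Theorem 3.** *Assume the conditions of Theorem 1 with $s\ge1$ and $\mathcal H^0(k^{-1/2})$. Suppose that $\sqrt k(\check\gamma-\gamma)\xrightarrow{d}W$, that $L_n\to\infty$ with $L_n=o(\sqrt k)$, and that $\sqrt k(\overline Y_n-\mu)=o_{\mathbb P}(L_nq_{\alpha_n'}(1))$. Then*
$$\frac{\sqrt k}{L_n}\left(\frac{\widehat q^{\,\star}(i)}{q_{\alpha_n'}(i)}-1\right)\xrightarrow{d}W,\qquad i=1,2.$$

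One may take $\check\gamma=\widehat\gamma$ or, under Corollary 1, $\check\gamma=\widetilde\gamma$. The condition on $\overline Y_n$ holds whenever $\sqrt k=O(L_nq_{\alpha_n'}(1))$.

## 4 Comparison with the Hill estimator

For integer $k$, let $\widehat\gamma^{(H)}=k^{-1}\sum_{i=1}^k\log(Y_{n-i+1,n}/Y_{n-k,n})$ be the Hill estimator. Put $H_0(x)=(\log x-\gamma)\mathbb 1_{\{x>1\}}$.

**Proposition 2.** *Under the conditions of Proposition 1(a), with $\mu=0$,*
$$\widehat\gamma^{(H)}-\gamma=-\frac\gamma{1+\gamma}\overline Z_n+R_n(H_0)+o_{\mathbb P}(\delta).$$

The additional term can change the best attainable rate.

**Theorem 4.** *Let $\varepsilon$ have the Student distribution with $\nu\ge4$ degrees of freedom. Let $\mu=0$ and $a_j=\Gamma(j+d)/\{\Gamma(d)\,j!\}$, with $0<d<1/2$.*

*(i) If $1<p<1+\nu/2$ and $k\sim c\,n^{4/(\nu+4)}$ with $c>0$, then $n^{2/(\nu+4)}(\widehat\gamma-\gamma)$ has a nondegenerate normal limit.*

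*(ii) If $d\ge2/5$, then for every deterministic integer sequence with $k\to\infty$ and $k/n\to0$,*
$$|\widehat\gamma^{(H)}-\gamma|^{-1}=O_{\mathbb P}\big(n^{\{1+\nu(1/2-d)\}/(\nu+2)}\big).$$
*If also $d>1/2-1/(\nu+4)$, it follows that $n^{2/(\nu+4)}|\widehat\gamma^{(H)}-\gamma|\to\infty$ in probability.*

For example, when $\nu=4$ and $d=0.45$, the error of $\widehat\gamma$ is of order $n^{-1/4}$, while that of the Hill estimator is at least of order $n^{-1/5}$. For independent Student data with $\nu=4$, the conditions of SU allow only $n^{-1/6}$.

## References

Asmussen, S. and Kroese, D. P. (2006). Improved algorithms for rare event simulation with heavy tails. *Advances in Applied Probability*, 38:545–558.

Beran, J., Das, B., and Schell, D. (2012). On robust tail index estimation for linear long-memory processes. *Journal of Time Series Analysis*, 33:406–423.

Beran, J. and Ghosh, S. (1991). Slowly decaying correlations, testing normality, nuisance parameters. *Journal of the American Statistical Association*, 86:785–791.

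Daouia, A., Girard, S., and Stupfler, G. (2019). Extreme M-quantiles as risk measures: from $L^1$ to $L^p$ optimization. *Bernoulli*, 25:264–309.

Daouia, A., Stupfler, G., and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. *The Annals of Statistics*, 51:2040–2066.

Davis, R. and Resnick, S. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. *The Annals of Probability*, 13:179–195.

Davison, A. C., Padoan, S. A., and Stupfler, G. (2023). Tail risk inference via expectiles in heavy-tailed time series. *Journal of Business & Economic Statistics*, 41:876–889.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Drees, H. (2000). Weighted approximations of tail processes for $\beta$-mixing random variables. *The Annals of Applied Probability*, 10:1274–1301.

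Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 16:643–660.

Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. *The Annals of Statistics*, 24:992–1024.

Ibragimov, I. A. and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff.

Kulik, R. and Soulier, P. (2011). The tail empirical process for long memory stochastic volatility sequences. *Stochastic Processes and their Applications*, 121:109–134.

Resnick, S. and Stărică, C. (1997). Asymptotic behavior of Hill's estimator for autoregressive data. *Stochastic Models*, 13:703–721.

Scheffel, I., Oesting, M., and Stupfler, G. (2025). Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series. arXiv preprint.

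Stupfler, G. and Usseglio-Carleve, A. (2023). Composite bias-reduced $L^p$-quantile-based estimators of extreme quantiles and expectiles. *Canadian Journal of Statistics*, 51:704–742.

Surgailis, D. (2002). Stable limits of empirical processes of moving averages with infinite variance. *Stochastic Processes and their Applications*, 100:255–274.

Surgailis, D. (2004). Stable limits of sums of bounded functions of long-memory moving averages with finite variance. *Bernoulli*, 10:327–355.

## Appendix A Preliminary results

We work under the conditions of Proposition 1 and take $\mu=0$, without loss of generality. Bounds hold for large $n$, and constants $C$ do not depend on $n$, $t$ or $j$. Put
$$X_{t,j}=a_j\varepsilon_{t-j},\qquad V_{t,j}=Y_t-X_{t,j},$$
and drop the index $t$ when $t=0$. The variable $V_{t,j}$ is a function of $(\varepsilon_i)_{i\le t,\,i\ne t-j}$.

By $\mathcal H_1$, the series defining $Y$ converges almost surely and $\mathbb E|Y|^{r\vee s}<\infty$. This follows from subadditivity or Minkowski's inequality if $s<1$, and from the von Bahr–Esseen or Rosenthal inequality if $s\ge1$. Since $|V_j|\le|Y|+C|\varepsilon_{-j}|$, the family $(|V_j|^{r\vee s})_j$ is uniformly integrable.

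Under $\mathcal H^0(\delta)$ take $\iota=0$. Otherwise choose $\iota>0$ so small that $\beta(\nu-\iota)>2$ and $2r<\nu-\iota$. Set
$$\omega=\beta(\nu-\iota),\qquad w_j=(1+j)^{-\omega}.$$
Then $\omega>2$ in case (a), $1<\omega<2$ in case (b), and $k^{1/(\omega\wedge2)}\le k\delta$ in both. For each $c>0$, condition $\mathcal H_2$ gives
$$\mathbb P(X_j>qx)\le C\tau w_jx^{-(\nu-\iota)}\quad(x\ge c),\qquad \tau\asymp\mathbb P(\varepsilon>q). \tag{A.1}$$
Regular variation and $\mathbb E|\varepsilon|^s<\infty$ then yield $q^{-\nu-1}=o(\tau)$ and $\tau=o(q^{-s})$. In particular $\tau=o(\delta)$. Finally, $1/q=O(\delta^{1/s})=O(\sqrt\delta)$, so the ergodic theorem gives
$$\overline Z_n=o_{\mathbb P}(\sqrt\delta). \tag{A.2}$$

The first lemma attributes each exceedance to one innovation.

**Lemma A.1.** *Fix $c>0$ and let $\bar f(x)=x^r\mathbb 1_{\{x>c\}}$. Choose $\eta\in(0,c/2)$ with $sc/\eta\ge\nu+s+1$, and put*
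$$Z_{t,j}=(V_{t,j}/q)\mathbb 1_{\{|V_{t,j}|\le\eta q\}}.$$
*There is a random variable $\Xi$ with $\mathbb E\Xi=o(\tau q^{-s})$ such that, for all $f$ with $0\le f\le\bar f$,*
$$\Big|f(Y/q)-\sum_jf(X_j/q+Z_j)\Big|\le\Xi.$$

*Proof.* Let $A_j=\{X_j>\eta q\}$ and $J=\sum_j\mathbb 1_{A_j}$, which is almost surely finite by (A.1). Write
$$f(Y/q)=f(Y/q)(1-J)+\sum_jf(Y/q)\mathbb 1_{A_j}.$$
Since $\eta<c/2$, the term $f(X_j/q+Z_j)$ vanishes off $A_j$. On $\{|V_j|\le\eta q\}$ it equals $f(Y/q)\mathbb 1_{A_j}$. We may therefore take
$$\Xi=\bar f(Y/q)\mathbb 1_{\{J=0\}}+\sum_{i\ne j}\bar f(Y/q)\mathbb 1_{A_i\cap A_j}+\sum_j\{\bar f(Y/q)+\bar f(X_j/q)\}\mathbb 1_{A_j}\mathbb 1_{\{|V_j|>\eta q\}}.$$

By (A.1), $\mathbb E[(1+X_j/q)^r;A_j]\le C\tau w_j$. The variables $X_i$, $X_j$ and $Y-X_i-X_j$ are independent, and the last has an $r$th absolute moment bounded in $i,j$. The second term of $\Xi$ thus has expectation $O(\tau^2)=o(\tau q^{-s})$. Likewise, the third has expectation at most
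$$C\tau\sup_j\mathbb E[|V_j/q|^{r\vee s};\,|V_j|>\eta q]=o(\tau q^{-s}).$$

For the first term we follow Fuk and Nagaev (1971). Considering $v<-1$, $|v|\le1$ and $v>1$ in turn, one checks that for $u>0$,
$$e^{u(v\wedge1)}\le1+uv\mathbb 1_{\{s\ge1\}}+e^u|v|^s.$$
Apply this with $v=X_j/(\eta q)$ and $e^{-u}=\sum_j\mathbb E|X_j|^s/(\eta q)^s$. Independence and Fatou's lemma give $\mathbb E[e^{uY/(\eta q)};J=0]\le e$. Hence $\mathbb P(Y>qx,\,J=0)\le e\,(Cq^{-s})^{x/\eta}$. Integrating over $x\ge c$ shows that the first term has expectation $O(q^{-sc/\eta})=o(\tau q^{-s})$. □

**Lemma A.2.** *Let $u$ be of class $C^3$ on $[-2\eta,2\eta]$, and put $T_u(z,x)=\sum_{i=0}^{\lfloor s\rfloor}u^{(i)}(z)x^i/i!$. Uniformly in $V\in\{Y,V_0,V_1,\dots\}$,*
$$\mathbb E\sup_{|z|\le\eta}\big|u\big(z+(V/q)\mathbb 1_{\{|V|\le\eta q\}}\big)-T_u(z,V/q)\big|=o(q^{-s}).$$
*If $u$ is defined on $\mathbb R$ and $|u(x)|\le C(1+|x|^r)$, the indicator may be omitted.*

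*Proof.* In either case the supremum is at most $C|V/q|^{\lfloor s\rfloor+1}$ on $\{|V|\le\eta q\}$, and at most $C|V/q|^{r\vee s}$ elsewhere. Its expectation times $q^s$ is therefore bounded by
$$C\,\mathbb E\big[|V|^s(|V/q|\wedge\eta)^{\lfloor s\rfloor+1-s}\big]+C\,\mathbb E\big[|V|^{r\vee s};\,|V|>\eta q\big].$$
Both terms tend to zero uniformly, by uniform integrability. □

The next lemma takes the place of a mixing assumption.

**Lemma A.3.** *Let $\Delta_{t,j}=\Delta_j(\varepsilon_t,\varepsilon_{t-1},\dots)$ have conditional mean zero given $(\varepsilon_i)_{i\ne t-j}$. Suppose that, for some $\theta>0$ and every finite set $I$ of lags,*
$$\mathbb E\Big(\sum_{j\in I}\Delta_{t,j}\Big)^2+\sum_{j\in I}\mathbb E|\Delta_{t,j}|\le\theta\tau\sum_{j\in I}w_j.$$
*Then, for each $x>0$ and a constant $C_x$ depending only on $x$ and $\omega$,*
$$\mathbb P\Big(\Big|\sum_{t=1}^n\sum_j\Delta_{t,j}\Big|>xk\delta\Big)\le C_x\theta.$$

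*Proof.* For $l\ge0$, let $U_{t,l}$ be the sum of $\Delta_{t,j}$ over $2^l\le1+j<2^{l+1}$. It is a function of $(\varepsilon_i)_{i\le t}$, and has conditional mean zero given $(\varepsilon_i)_{i\le t-2^{l+1}}$. So $U_{t,l}$ and $U_{t',l}$ are orthogonal when $|t-t'|\ge2^{l+1}$, and
$$\mathbb E\Big(\sum_{t=1}^nU_{t,l}\Big)^2\le2^{l+2}n\,\theta\tau\,2^{l(1-\omega)}=4\theta k\,2^{l(2-\omega)}.$$
By Minkowski's inequality, the blocks with $2^l\le k^{1/\omega}$ have a sum of $L^2$ norm at most $C\sqrt\theta\,k^{1/(\omega\wedge2)}\le C\sqrt\theta\,k\delta$. The other blocks have a sum of $L^1$ norm at most
$$\theta k\sum_{2^l>k^{1/\omega}}2^{l(1-\omega)}\le C\theta k^{1/\omega}\le C\theta k\delta.$$
Apply Markov's inequality to each part. □

**Lemma A.4.** *Let $f$ be a linear combination of elements of $\mathcal F_r$.*

*i) In case (a), $\int G_f^2\,d\Lambda<\infty$ and $k^{-1/2}S_n(f)\xrightarrow{d}\mathcal N(0,\int G_f^2\,d\Lambda)$.*

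*ii) Under the conditions of Theorem 2, if $C_f=a^{1/\beta}\int_0^\infty f(t^{-\beta})\,dt>0$, then $k^{-1/\omega}S_n(f)\xrightarrow{d}c_+^{1/\omega}C_f\,\mathcal S_\omega$.*

*Proof.* The sum defining $G_f$ is locally finite. So $G_f$ is locally bounded and continuous outside a countable set. It vanishes near $0$, and on the whole negative half-line if no $a_j$ is negative. In that case the negative half-line is ignored below.

i) Choose $r'$ with $\max(r,1/\beta)<r'<\nu/2$. Then $|G_f(x)|\le C\sum_j|a_jx|^{r'}\le C|x|^{r'}$. By $\mathcal H_2$, outside a neighbourhood of $0$ the measures $\tau^{-1}\mathbb P(\varepsilon/q\in\cdot)$ converge weakly to $\Lambda$ and have bounded moments of each order less than $\nu$. Hence $\tau^{-1}\operatorname{Var}G_f(\varepsilon/q)\to\int G_f^2\,d\Lambda<\infty$, and $\mathbb E|G_f(\varepsilon/q)|^{2+v}=O(\tau)$ for some $v>0$. The Lyapunov sum is $O(k^{-v/2})$, which proves i).

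ii) Here $r\beta<1$. For $f\in\mathcal F_r$ and $a'>0$, comparison of a monotone sum with its integral gives
$$\sum_{j\ge1}f(a'xj^{-\beta})=(a'x)^{1/\beta}\int_0^\infty f(t^{-\beta})\,dt+o(x^{1/\beta}),\qquad x\to\infty.$$
Any fixed number of terms contributes $O(x^r)=o(x^{1/\beta})$. Monotonicity and then linearity give $G_f(x)\sim C_fx^{1/\beta}$ as $x\to\infty$. Only finitely many $a_j$ are negative, so $|G_f(x)|\le C|x|^r$ for $x<0$.

Put $W_n=k^{-1/\omega}G_f(\varepsilon/q)$. Since $\chi_{n,\pm}$ is uniformly bounded outside any neighbourhood of $0$, and $\nu/r>\omega$, we have for $y>0$
$$n\mathbb P(W_n>y)\to c_+C_f^\omega y^{-\omega},\qquad n\mathbb P(W_n<-y)\to0,\qquad n\mathbb P(|W_n|>y)\le Cy^{-\omega}.$$
Integration by parts and dominated convergence yield
$$n\mathbb E(e^{iuW_n}-1-iuW_n)\to c_+C_f^\omega\int_0^\infty iu(e^{iuy}-1)y^{-\omega}dy.$$
The limit is the characteristic exponent of $c_+^{1/\omega}C_f\mathcal S_\omega$. Since $n(\mathbb EW_n)^2=O(\tau k^{1-2/\omega})\to0$, the characteristic functions of the centred sums converge as claimed. □

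## Appendix B Proofs of main results

### B.1 Proof of Proposition 1

Let $f$ vanish on $(-\infty,2c]$, and take $\eta$, $\bar f$ and $Z_{t,j}$ from Lemma A.1. For $|z|\le2\eta$ we have $f(\cdot+z)\le C\bar f$. Write $\phi=\phi_f$ and $\varphi_j(z)=\mathbb Ef(X_j/q+z)$. By Fubini's theorem and $\mathcal H_2$,
$$\varphi_j(z)=\tau|a_j|^\nu\{c_j\phi(z)+\delta\psi_{n,j}(z)\},\qquad \psi_{n,j}(z)=\int(x-z)^{-\nu}\chi_{n,j}\Big(\frac{x-z}{|a_j|}\Big)df(x). \tag{B.1}$$
Here $|a_j|^\nu|\psi_{n,j}(z)|\le Cw_j$. If $z_n\to0$, dominated convergence gives
$$\psi_{n,j}(z_n)\to\psi_j=\int x^{-\nu}\chi_j(x/|a_j|)\,df(x).$$
Formula (B.1) and the bound on $\psi_{n,j}$ also apply to $f^2$, because $2r<\nu-\iota$. Since $f$ is monotone and $(u-v)^2\le|u^2-v^2|$ for $u,v\ge0$, we obtain, for $|z|,|z'|\le2\eta$,
$$\mathbb E|f(X_j/q+z)-f(X_j/q+z')|^i\le C\tau w_j(|z-z'|+\delta),\qquad i=1,2. \tag{B.2}$$

Put $\xi_{t,j}(z)=f(X_{t,j}/q+z)-\varphi_j(z)$ and
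$$P_n(z)=\frac1k\sum_{t=1}^n\sum_j\varphi_j(Z_{t,j}+z),\qquad Q_n(z)=\frac1k\sum_{t=1}^n\sum_j\xi_{t,j}(Z_{t,j}+z).$$
By Lemma A.1 and $\mathcal H_3$, the left side of (3.1) equals $P_n(z)+Q_n(z)+o_{\mathbb P}(\delta)$, uniformly in $|z|\le h_n$.

*Step 1: the term $P_n$.* By (B.1),
$$P_n(z)=\sum_j|a_j|^\nu\,\frac1n\sum_{t=1}^n\{c_j\phi(Z_{t,j}+z)+\delta\psi_{n,j}(Z_{t,j}+z)\}.$$
For each $j$, $Z_j\to0$ almost surely. Dominated convergence, first in the expectation and then in $j$, allows us to replace $\psi_{n,j}(Z_{t,j}+z)$ by $\psi_j$. Lemma A.2 allows us to replace $\phi(Z_{t,j}+z)$ by $T_\phi(z,V_{t,j}/q)$. The supremum over $|z|\le h_n$ of the resulting error has expectation $o(\delta)$.

If $s\ge1$, the linear Taylor term involves
$$\frac1{nq}\sum_{t=1}^nV_{t,j}=\overline Z_n-\frac{a_j}{nq}\sum_{t=1}^n\varepsilon_{t-j}.$$
The last term has $L^1$ norm $o(\delta)$, uniformly in $j$. For $s=1$ this is the law of large numbers in $L^1$. For $s>1$, the von Bahr–Esseen inequality bounds the norm by $Cn^{1/s-1}/q\le C\delta(n\delta)^{1/s-1}$, and $n\delta\to\infty$.

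If $s=2$, the ergodic theorem gives $n^{-1}\sum_tV_{t,j}^2\to\mathbb E\varepsilon^2\sum_{i\ne j}a_i^2$ in $L^1$, with norms bounded in $j$. Also $\phi''(0)=\nu(\nu+1)\int x^{-\nu-2}df(x)$.

Finally, $h_n^2+h_n|\overline Z_n|=o_{\mathbb P}(\delta)$ by (A.2). Using $\sum_jc_j|a_j|^\nu=1$, we conclude that, uniformly in $|z|\le h_n$,
$$P_n(z)=\phi(0)+\phi'(0)(z+\overline Z_n)+\delta\int x^{-\nu}\chi(x)\,df(x)+o_{\mathbb P}(\delta). \tag{B.3}$$

At $z=0$ every error so far is $o(\delta)$ in $L^1$, and $\mathbb EQ_n(0)=\mathbb E\overline Z_n=0$. Taking expectations with $f=\mathbb 1_{(x,\infty)}$ proves (3.2).

*Step 2: the term $Q_n$.* Let $\Delta_{t,j}=\xi_{t,j}(Z')-\xi_{t,j}(Z'')$, where $(Z',Z'')$ is either $(Z_{t,j},0)$ or $(Z_{t,j}+z,Z_{t,j})$ with $|z|\le h_n$. Given the innovations other than $\varepsilon_{t-j}$, the variables $Z'$ and $Z''$ are constants. So $\Delta_{t,j}$ has conditional mean zero, and (B.2) gives
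$$\mathbb E|\Delta_{t,j}|+\mathbb E\Delta_{t,j}^2\le C\tau w_j(\mathbb E|Z'-Z''|+\delta).$$
Moreover, $|\Delta_{t,j}|\le C\{\bar f(X_{t,j}/q)+\tau w_j\}$, and these bounds are independent across $j$. Hence $\mathbb E|\Delta_{t,i}\Delta_{t,j}|\le C\tau^2w_iw_j$ for $i\ne j$. As $\tau=o(\delta)$, Lemma A.3 applies with
$$\theta=C\big(\sup_j\mathbb E|Z'-Z''|+\delta\big).$$

For the first choice of $(Z',Z'')$ we have $\theta\to0$, so
$$Q_n(0)=\frac1k\sum_{t=1}^n\sum_j\xi_{t,j}(0)+o_{\mathbb P}(\delta). \tag{B.4}$$

For the second choice, $\theta\le C(h_n+\delta)$. Fix $x>0$ and take a grid $(z_i)$ of $[-h_n,h_n]$, including the endpoints, with mesh at most $x\delta$ and at most $2+2h_n/(x\delta)$ points. A union bound gives
$$\mathbb P\big(\max_i|Q_n(z_i)-Q_n(0)|>x\delta\big)\le C_x(1+h_n/\delta)(h_n+\delta)\to0,$$
because $h_n^2=o(\delta)$. The function $P_n+Q_n$ is nondecreasing. By (B.3), the largest oscillation of $P_n$ between consecutive grid points is at most $Cx\delta+o_{\mathbb P}(\delta)$. Since $x$ is arbitrary,
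$$\sup_{|z|\le h_n}|Q_n(z)-Q_n(0)|=o_{\mathbb P}(\delta). \tag{B.5}$$

*Step 3: grouping by innovation.* For each $j$, the double sum in (B.4) and $S_n(f)$ differ by at most $2(j\wedge n)$ terms, each of $L^1$ norm at most $C\tau w_j$. The total difference has $L^1$ norm $O(\tau)$ if $\omega>2$, and $O(kn^{1-\omega})=o(k^{1/\omega})$ if $\omega<2$. Both are $o(k\delta)$. Together with (B.3)–(B.5), this proves (3.1). □

### B.2 Proofs of Theorems 1 and 2

Take $\delta=k^{-1/2}$ and $\delta=k^{\gamma/\beta-1}$, respectively. Put $y_0=m^\gamma$ and
$$f_0(x)=\mathbb 1_{\{x>y_0\}},\qquad f_1(x)=(x/y_0-1)_+^r,\qquad u(x)=|1-x/y_0|^r.$$
Then $\phi_{f_0}(z)=(y_0-z)^{-\nu}$ and $\phi_{f_1}(z)=my_0^{-r}(y_0-z)^{r-\nu}$. By Lemma A.4, $R_n(f_0)$ and $R_n(f_1)$ are $O_{\mathbb P}(\delta)$. By (A.2), there is a deterministic $h_n=o(\sqrt\delta)$ with $|\overline Z_n|+\delta=o_{\mathbb P}(h_n)$.

Write $\zeta=(z+\overline Z_n)/y_0$. Uniformly in $|z|\le h_n$,
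$$\frac mk\sum_tf_0(Y_t/q+z)=1+\nu\zeta+mR_n(f_0)+o_{\mathbb P}(\delta), \tag{B.6}$$
$$\frac1k\sum_tf_1(Y_t/q+z)=1+(\nu-r)\zeta+R_n(f_1)+o_{\mathbb P}(\delta), \tag{B.7}$$
$$\frac1n\sum_tu(Y_t/q+z)=1-r\zeta+\delta B_2+o_{\mathbb P}(\delta). \tag{B.8}$$
The first two relations are Proposition 1. The third follows from Lemma A.2 with $V=Y$, together with (A.2) and, when $s=2$, the ergodic theorem for $Y_t^2$.

By (2.1), the left side of (B.7) minus that of (B.8) is a continuous, strictly increasing function of $z$ that vanishes at $\widehat z=y_0-\widehat q/q$. At $z=\pm h_n$ it equals $\pm(\nu h_n/y_0)(1+o_{\mathbb P}(1))$. Hence $|\widehat z|\le h_n$ with probability tending to one, and $\widehat\zeta=(\widehat z+\overline Z_n)/y_0$ satisfies
$$\nu\widehat\zeta=-R_n(f_1)+\delta B_2+o_{\mathbb P}(\delta)=O_{\mathbb P}(\delta). \tag{B.9}$$

At $z=\widehat z$, the left side of (B.6) is $mN/k=m/m(\widehat\gamma)$. With $f=f_1-mf_0=H(\cdot/y_0)$, this gives
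$$m(\widehat\gamma)/m=1+R_n(f)-\delta B_2+o_{\mathbb P}(\delta).$$
A change of variables shows that $\int x^{-\nu}\chi(x)\,df(x)=B_1$. Inverting $m(\cdot)$, we obtain
$$D(\widehat\gamma-\gamma)=S_n(f)/k+\delta(B_1-B_2)+o_{\mathbb P}(\delta). \tag{B.10}$$

Theorem 1 follows from Lemma A.4 i), since $\int G_f^2\,d\Lambda=m^{-1}\int G_H^2\,d\Lambda$. The variance is positive because $G_H<0$ on an interval immediately to the right of $1/\max_ja_j$.

Theorem 2 follows from Lemma A.4 ii), since $C_f=(a/y_0)^{1/\beta}\{m(\beta)-m(\gamma)\}>0$. □

### B.3 Proof of Corollary 1

We have $\widehat q-\overline Y_n=qy_0(1-\widehat\zeta)$. Thus (B.8) and (B.9) give
$$\widehat M=\frac{1-r\widehat\zeta+\delta B_2+o_{\mathbb P}(\delta)}{(1-\widehat\zeta)^r}=1+\delta B_2+o_{\mathbb P}(\delta).$$
Comparing (3.2) at $y_0$ and $y_0x$ with $\mathcal C_2(\gamma,\rho,A)$ shows that
$$\chi(y_0x)-\chi(y_0)=\lambda_1m^\rho\,\frac{x^{\rho\nu}-1}{\gamma\rho}.$$
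Hence $B_1=\lambda_1m^\rho\kappa(\gamma,\rho)$. Since $k/N\to m$ in probability and $\kappa$ is continuous, the assumptions on the preliminary estimators yield
$$\bar b\bar\gamma(n/N)^{\bar\rho}\kappa(\bar\gamma,\bar\rho)=\delta B_1+o_{\mathbb P}(\delta).$$
Both bias terms in (B.10) therefore cancel, and $D(\widetilde\gamma-\gamma)=S_n(f)/k+o_{\mathbb P}(\delta)$. Apply Lemma A.4 i). □

### B.4 Proof of Theorem 3

Shift equivariance allows us to keep $\mu=0$, since the targets tend to infinity. Under $\mathcal H^0(\delta)$ we have $\mathbb P(\varepsilon>y)\asymp y^{-\nu}$ as $y\to\infty$, so $s\ge1$ forces $\gamma<1$.

Let $\ell=\ell_n\ge1$ be any sequence. As $\iota=0$, (A.1) remains true with $(q,\tau)$ replaced by $(\ell q,\ell^{-\nu}\tau)$. The proofs of Lemmas A.1 and A.2 therefore apply at the scale $\ell q$. With $Z_j$ defined at that scale, and using $\mathbb EV_j=0$, they give
$$\frac{\mathbb P(Y>\ell q)}{\ell^{-\nu}\tau}=\sum_j|a_j|^\nu\{c_j+O(\delta)\}\,\mathbb E(1-Z_j)^{-\nu}+o(\delta)=1+O(\delta).$$
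The sequence was arbitrary, so this holds uniformly in $\ell\ge1$. Integration then gives, uniformly in $y\ge q$,
$$\frac{\mathbb E(Y-y)_+}y=\frac{\tau(y/q)^{-\nu}}{g_2(\gamma)}\{1+O(\delta)\}.$$
The left side is decreasing in $y>0$, and equals $(1-\alpha_n')/(2\alpha_n'-1)$ at $y=q_{\alpha_n'}(2)$. Since $1-\alpha_n'=o(\delta)$, inverting the last two displays gives
$$q_{\alpha_n'}(i)=q\{e^{L_n}/g_i(\gamma)\}^\gamma\{1+O(\delta)\},\qquad i=1,2.$$

By (B.6) and (B.9), $\widehat q-\overline Y_n=qm^\gamma\{1+O_{\mathbb P}(\delta)\}$ and $mN/k=1+O_{\mathbb P}(\delta)$. Consequently,
$$\frac{\widehat q^{\,\star}(i)}{q_{\alpha_n'}(i)}=\frac{\overline Y_n}{q_{\alpha_n'}(i)}+e^{L_n(\check\gamma-\gamma)}\{1+O_{\mathbb P}(\delta)\}=1+L_n(\check\gamma-\gamma)+o_{\mathbb P}(L_n\delta).$$
This proves the result. □

### B.5 Proof of Proposition 2

Now take $f_0=\mathbb 1_{(1,\infty)}$ and $f_1(x)=\log(x\vee1)$, with $h_n$ chosen as in B.2. Let $C_n(z)=k^{-1}\sum_tf_0(Y_t/q+z)$. By Proposition 1, uniformly in $|z|\le h_n$,
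$$C_n(z)=1+\nu(z+\overline Z_n)+R_n(f_0)+o_{\mathbb P}(\delta).$$
The number $\widehat z=1-Y_{n-k,n}/q$ is the largest $z$ with $C_n(z)\le1$. Hence $\widehat z=-\overline Z_n-\gamma R_n(f_0)+o_{\mathbb P}(\delta)$. Moreover,
$$\widehat\gamma^{(H)}=\frac1k\sum_tf_1(Y_t/q)+\int_0^{\widehat z}\frac{C_n(z)}{1-z}\,dz.$$
The integral equals $\widehat z+O_{\mathbb P}(h_n^2)$. To the sum we apply Proposition 1, with $\phi_{f_1}(0)=\gamma$ and $\phi_{f_1}'(0)=1/(1+\gamma)$. Adding the two expansions proves the claim, since $H_0=f_1-\gamma f_0$. □

### B.6 Proof of Theorem 4

Here $0<a_j\le1$ and $a_j\sim j^{d-1}/\Gamma(d)$. So $\beta=1-d>1/2\ge2\gamma$, and $\mathcal H_1$ holds with $s=2$ for any $r<\nu/2$. Expanding the Student density gives
$$\mathbb P(\varepsilon>y)=C_\nu y^{-\nu}\Big\{1-\frac{\nu^2(\nu+1)}{2(\nu+2)}y^{-2}+O(y^{-4})\Big\}.$$
Define $q$ by $C_\nu q^{-\nu}=c_+\tau$. Whenever $q^{-2}/\delta\to\lambda<\infty$, condition $\mathcal H^0(\delta)$ holds and $\chi(x)=\lambda Kx^{-2}$, where
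$$K=\frac{\nu(\nu+1)}2\sum_jc_+a_j^\nu\Big\{\frac\nu{\nu-2}\sum_{i\ne j}a_i^2-\frac\nu{\nu+2}a_j^2\Big\}.$$
In (i), $\sqrt k/q^2$ has a finite limit, so Theorem 1 applies.

For (ii), the sum $\sum_ja_j^2=\Gamma(1-2d)/\Gamma(1-d)^2$ increases with $d$ and exceeds $2$ at $d=2/5$. Every term in $K$ is therefore positive.

Write $\overline Y_n=\sum_{i\le n}b_{n,i}\varepsilon_i$. Its standard deviation $\sigma_n$ is of exact order $n^{d-1/2}$, and $\max_i|b_{n,i}|=O(n^{d-1})$. Thus $\overline Y_n/\sigma_n$ satisfies Lindeberg's condition. So does $k^{-1/2}S_n(H_0)$, by the proof of Lemma A.4 i). Their covariance is at most, in absolute value,
$$k^{-1/2}\,\mathbb E|\varepsilon G_{H_0}(\varepsilon/q)|\,\sum_{i=1}^n\frac{|b_{n,i}|}{\sigma_n}=O(k^{-1/2}\tau q\sqrt n)=O(\tau^{1/2-\gamma})\to0.$$
Hence $(k^{-1/2}S_n(H_0),\,\overline Y_n/\sigma_n)$ converges to a pair $(W_1,W_2)$ of independent nondegenerate normal variables.

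Set $\delta=\max(k^{-1/2},q^{-2})$ and $e_n=\max(\delta,\sigma_n/q)$. Every subsequence has a further subsequence along which $q^{-2}/\delta$ converges and
$$e_n^{-1}(k^{-1/2},\ \sigma_n/q,\ q^{-2})\to(l_1,l_2,l_3),\qquad\max(l_1,l_2,l_3)=1.$$
Along it, Proposition 2 gives
$$\frac{\widehat\gamma^{(H)}-\gamma}{e_n}\xrightarrow{d}l_1W_1-\frac\gamma{1+\gamma}l_2W_2-\frac{2K}{\nu(\nu+2)}l_3.$$
The limit has no atom at zero. Therefore $e_n/|\widehat\gamma^{(H)}-\gamma|=O_{\mathbb P}(1)$ along the whole sequence. Finally, $q\asymp(n/k)^\gamma$ gives
$$e_n\ge(k^{-1/2})^{2\gamma/(1+2\gamma)}(\sigma_n/q)^{1/(1+2\gamma)}\asymp n^{-\{1+\nu(1/2-d)\}/(\nu+2)}.$$
This proves the bound in (ii). The number $\{1+\nu(1/2-d)\}/(\nu+2)$ is less than $2/(\nu+4)$ exactly when $d>1/2-1/(\nu+4)$, which gives the last assertion. □
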